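# Optimal Regret for Learning to Price in Feature-Based Pool Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices from a finite ladder to a pool of $n$ customers who check the price at random times and leave after buying. Valuations depend on customer features through an unknown parameter, and only sales are observed. The best known regret bound for this model is $O(\sqrt n)$, and the best known lower bound is $\Omega(n^{1/3})$.

We close this gap. We construct a markdown policy that tests sequentially which price should open the optimal schedule and then keeps learning at that price. If every possible opening price is informative, as with Gaussian or logistic shocks and full-rank features, its worst-case regret is $O(n^{1/3})$, with no logarithmic factor. This holds for any number of prices and features, against both the population and the hindsight benchmark. The same policy has regret $O(\log n)$ on an open dense set of parameters.

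We prove matching lower bounds for both rates. We also show that the informativeness condition cannot be dropped: a three-price market satisfying all the earlier assumptions forces regret $\Omega(\sqrt n)$. Under those assumptions alone, our policy retains the $O(\sqrt n)$ guarantee.

**Keywords:** Dynamic pricing · Pool markets · Markdown pricing · Minimax regret · Sequential testing

## 1 Introduction

In a pool market, the seller faces the same customers throughout the season. Each sale removes a customer, so the prices used to gather information also change the demand that remains. The manuscript *Learning to Price in Feature-Based Pool Markets under Censored Feedback* [1] studies this problem when valuations depend on features that are revealed only by a purchase. Its main result, Theorem 2, gives regret $O(\sqrt n)$ for a policy that collects about $\sqrt n$ sales at the highest price with positive demand and then commits to a schedule. It also proves an $\Omega(n^{1/3})$ lower bound in a two-price submodel, and it leaves the gap open.

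The $\sqrt n$ rate comes from paying a constant for every observation. That payment is usually avoidable. Call the highest price used by the optimal schedule the *opening price*. Sales at this price cost nothing in regret, so the seller needs to pay only for finding it. The difficulty is that the search is irreversible. A seller who passes the opening price cannot return to it, and a seller who is too cautious loses revenue at prices that should have been skipped.

We make three contributions. First, we give a markdown policy with worst-case regret $O(n^{1/3})$ whenever the possible opening prices are informative. In this case we need neither the overlap assumption of [1] nor its lower bound on demand at the first active price. High prices with small but nonzero demand, which [1] leaves open, are therefore covered. We also reduce the known $O(\sqrt n)$ gap between the population and hindsight benchmarks to $O(1)$, so all our bounds hold for both.

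Second, the policy adapts to the instance. Its regret is $O(\log(e+n\delta^3)/\delta)$, where $\delta$ measures how far the opening price is from changing. This gives $O(\log n)$ regret even when the optimal schedule skips prices with positive demand. The logarithmic bound of [1, Theorem 3] excludes such instances and requires a separately tuned policy.

Third, we show that these bounds are tight. The $n^{1/3}$ lower bound holds for every ladder with at least two prices, even if prices may increase. When the opening price is uninformative, regret of order $\sqrt n$ can be unavoidable for markdown policies. Thus a condition of the kind we impose is needed for any improvement of the exponent in [1].

Section 2 discusses related work. Sections 3 and 4 present the model and the benchmarks. Section 5 constructs the policy, and Section 6 states the upper and lower bounds. The appendices contain the remaining proofs.

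## 2 Related Literature

**Pool markets.** Cui, Jia and Lavastida [5] introduced the pool model. They showed that some markdown schedule is optimal among nonadaptive policies and that revenue is concave in the price durations. Without features, they obtained regret $\tilde O(k^{2/3}n^{2/3})$ for $k$ prices by correcting sales counts for depletion. Our moment statistic has the same purpose. From [1] we take the feature-based model, the screening of inactive prices, the conversion of estimation error into second-order revenue loss, and the insight that the boundary between skipping and using a price is hard.

**Parametric and markdown pricing.** Feature-based pricing usually assumes fresh customers whose features are seen before the price is set [4, 9]. In a model with fresh customers, Broder and Rusmevichientong [3] showed that an uninformative price separates square-root from logarithmic regret. Our square-root lower bound is an analogue of theirs. Jia, Li and Ravi [10] study parametric markdown pricing with fresh customers. Their principle of lowering the price only when the data rule out a higher optimum also guides our policy.

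**Sequential testing and estimation.** Our thresholds shrink as the sample approaches a critical size. This idea comes from Lai's sequential tests [11] and the MOSS bandit policy [2]. Inverting a monotone moment map is standard for generalized linear models [6], and our logarithmic lower bound uses a change of measure in the manner of [12].

## 3 Market Model and Valuation Segments

### 3.1 Market and observation structure

We use the model of [1]. There are $n$ customers, a horizon $[0,T]$, and prices $p_1>\dots>p_k>0$ with $k\ge2$. Customer $j$ has valuation $V_j=X_j^\top\theta+\varepsilon_j$. The features $X_j\in\mathcal X\subset\mathbb R^d$ have law $F$, and the shocks have distribution function $G$ with density $g$. Each customer checks the price at the times of a Poisson process of rate $\lambda$. All these objects are independent. A customer buys and leaves at the first check at which the price is at most her valuation.

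The seller knows all the primitives except $\theta\in\Theta$, and observes the time, price and buyer features of each sale. A *policy* maps past sales and an independent random seed to a left-continuous, piecewise constant price path. It is a *markdown policy* if the path never increases.

**Assumption 1 (Regularity).** *The sets $\mathcal X$ and $\Theta$ are compact, and $g$ is continuously differentiable.*

This assumption is weaker than Assumption 1 of [1] and is in force throughout. Positive constants $c,C$ may depend on the primitives and may change between occurrences, but they never depend on $n$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Fix $B\ge1$ with $|x|\le B$ on $\mathcal X$. The distance to an empty set is $+\infty$.

### 3.2 Markdown schedules and valuation segments

With $p_0=\infty$ and $p_{k+1}=0$, define for $i\le k$

$$\pi_i(\theta)=\mathbb P_\theta(p_i\le V<p_{i-1}),\qquad A_i=\pi_1+\dots+\pi_i,\qquad w_i=p_i-p_{i+1}.$$

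The map $\theta\mapsto\pi(\theta)$ is Lipschitz on $\Theta$.

Let $\Delta_i$ be the total time that a path spends at $p_i$. Then $\Delta$ belongs to $\mathcal D=\{\Delta\ge0:\sum_i\Delta_i=T\}$. Write $\Delta_{i:j}=\Delta_i+\dots+\Delta_j$ and $\sigma_j=\Delta_{1:j}$, with $\sigma_0=0$.

Under a fixed path, the highest acceptable price that a customer sees (zero if she sees none) has expectation

$$r(\Delta,\pi)=\sum_{1\le i\le j\le k}\pi_iw_j\bigl(1-e^{-\lambda\Delta_{i:j}}\bigr).\tag{1}$$

She pays the first acceptable price that she sees. Her expected payment is therefore at most $r(\Delta,\pi)$, with equality for a markdown path. We write $\theta$ in place of $\pi(\theta)$ as an argument.

## 4 Markdown Benchmark

Let $\hat\pi$ be the vector of segment fractions in the realized pool. The population and hindsight benchmarks of [1] are

$$\mathrm{OPT}(\theta)=n\max_{\Delta\in\mathcal D}r(\Delta,\theta),\qquad \mathrm{OPT}^H_n(\theta)=n\,\mathbb E\max_{\Delta\in\mathcal D}r(\Delta,\hat\pi).$$

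Subtracting a policy's expected revenue gives $\mathrm{Regret}^{\rm pop}_n$ and $\mathrm{Regret}^H_n$, respectively.

Let $\Delta^*(\pi)$ maximize (1), and put $S_j^*=\Delta^*_{1:j}$. With $v_\ell=\partial r/\partial\Delta_\ell$, define the *loss* and the *reduced costs* by

$$L(\Delta,\pi)=r(\Delta^*,\pi)-r(\Delta,\pi),\qquad \gamma_\ell(\pi)=\max_jv_j(\Delta^*,\pi)-v_\ell(\Delta^*,\pi).$$

First-order optimality gives $\gamma_\ell\Delta_\ell^*=0$ for every $\ell$.

**Proposition 1 (Geometry of the benchmark).** *Let $\pi,\pi'$ be nonnegative vectors of total mass at most one, and let $A_k>0$ be the mass of $\pi$. The following statements hold with constants depending only on $\lambda$, $T$ and the ladder.*

*(i) The maximizer $\Delta^*=\Delta^*(\pi)$ is unique, and for all $\Delta\in\mathcal D$,*

$$\max\Bigl\{\sum_\ell\gamma_\ell\Delta_\ell,\ cA_k\|\Delta-\Delta^*\|^2\Bigr\}\le L(\Delta,\pi)\le\sum_\ell\gamma_\ell\Delta_\ell+C\|\Delta-\Delta^*\|^2.\tag{2}$$

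*(ii) We have $\|\gamma(\pi)-\gamma(\pi')\|\le C\|\pi-\pi'\|$, and every maximizer $\Delta'$ for $\pi'$ satisfies*

$$\|\Delta'-\Delta^*\|\le C\|\pi-\pi'\|/A_k,\qquad L(\Delta',\pi)\le C\|\pi-\pi'\|^2/A_k.$$

*(iii) For all $n$ and $\theta$, $\ 0\le \mathrm{OPT}^H_n(\theta)-\mathrm{OPT}(\theta)\le C$.*

No lower bound on an individual segment is needed. Curvature degenerates when the top segments are small, but the corresponding prices then have large reduced costs. Appendix B gives the proof. By part (iii), it suffices to study population regret.

An adaptive path depends on the customers' purchases, so (1) does not apply to it directly. A leave-one-out argument removes this dependence. Let $\mathbb P^\circ_\theta$ describe the policy's behavior when customer $n$ is replaced by a customer who never buys.

**Lemma 1 (Exact regret identity).** *For a fixed path $p$, let $\Lambda(p,\theta)$ be $r(\Delta^*,\theta)$ minus one customer's expected payment. Every policy $\Pi$ satisfies*

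$$\mathrm{Regret}^{\rm pop}_n(\Pi,\theta)=n\,\mathbb E^\circ_\theta\,\Lambda(p,\theta)\ \ge\ n\,\mathbb E^\circ_\theta\,L(\Delta,\theta),$$

*with equality for markdown policies.*

*Proof.* Couple the two markets using the same seed and the same first $n-1$ customers. Let $p^\circ$ be the path in the modified market. It is independent of customer $n$. The actual path agrees with $p^\circ$ up to and including the time of her purchase, and throughout if she never buys. Hence she pays exactly what she would pay under $p^\circ$. By symmetry, total expected revenue is $n$ times her expected payment. The comparison with $L$ follows from (1). ∎

From now on, probabilities concerning a policy refer to $\mathbb P^\circ_\theta$, and we drop the superscript.

## 5 Learning from Censored Transactions

### 5.1 Informative prices and a moment statistic

Define

$$\mu_i(\theta)=\mathbb E_\theta[X\mathbf 1\{V\ge p_i\}],\qquad M_i(\theta)=\nabla\mu_i(\theta)=\mathbb E[XX^\top g(p_i-X^\top\theta)].$$

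We call $p_i$ *informative* at $\theta$ if $M_i(\theta)$ is positive definite.

When $A_k(\theta)>0$, the *opening index* is $i^*(\theta)=\min\{i:\Delta_i^*(\theta)>0\}$. Let $\Theta_i$ be the closure of the set of parameters in $\Theta$ with opening index $i$. By the continuity in Proposition 1(ii),

$$\gamma_i(\theta)=0\quad\text{and}\quad S^*_{i-1}(\theta)=0\qquad\text{whenever }\theta\in\Theta_i\text{ and }A_k(\theta)>0.\tag{3}$$

The *blind set* is the compact set

$$\mathcal B=\{\theta\in\Theta:A_k(\theta)=0\}\ \cup\ \bigcup_{i<k}\{\theta\in\Theta_i:\det M_i(\theta)=0\}.$$

Thus a parameter is blind if there is no demand at all, or if an uninformative price other than $p_k$ opens the schedule at or arbitrarily near it. This set is determined by the known primitives. It is empty in each of the following cases.

- The density $g$ is positive and $\mathbb E[XX^\top]$ is nonsingular. This covers every model of [1] with a positive shock density.
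- We have $X\equiv1$, $g>0$ wherever $0<G<1$, and $A_k>0$ and $A_{k-1}<1$ on $\Theta$. Indeed, for $i<k$, (3) forces $0<A_i<1$ on $\Theta_i$. This covers the lower-bound submodel of [1], and it allows demand at high prices to tend to zero.

Let $Y(t)$ be the sum of the feature vectors of all customers who have bought by time $t$, and put

$$Z(t)=Y(t)+\lambda\int_0^tY(u)\,du.$$

Under a markdown path, every past buyer would accept the current price. The integral adds back, in expectation, the purchases that these buyers would have made had they stayed.

Suppose the policy starts a clock at a stopping time $\sigma$ and holds $p_i$ on $(\sigma,\sigma+s]$. At *clock reading* $s$, let $\hat\mu_i(s)$ be the vector

$$\frac{Z(\sigma+s)-Z(\sigma)}{n\lambda s},$$

with each coordinate clipped to $[-B,B]$. For compact $J\subset\Theta$, write $D_i(y,J)=\inf_{\vartheta\in J}|y-\mu_i(\vartheta)|$.

### 5.2 Test-and-track policy

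Let $c_0=\min\{\lambda,1/T\}/(32B^2)$. For integers $m\ge\underline m:=-\lceil\frac23\log_2n\rceil$, put $m_-=\max\{-m,0\}$ and

$$h=n^{-1/3},\qquad s_m=2^mh,\qquad \rho_m=\sqrt{\frac{8m_-}{c_0ns_m}}.$$

Note that $s_{\underline m}\le1/n$ and that $\rho_m=0$ for $m\ge0$. The scale $h$ is the duration $s$ at which the statistical error $(ns)^{-1/2}$ equals $s$.

The two stages below take as input a compact candidate set $K$, a starting index $i_1$ and a starting time $\tau$. Write $K_i=K\cap\Theta_i$, and let $K_{>i}$ and $K_{\ge i}$ denote the corresponding unions.

**Testing.** For $i=i_1,\dots,k-1$, post $p_i$ and start a new clock. At readings $s_m$ with $m=\underline m,\dots,0$, check whether

$$D_i(\hat\mu_i(s_m),K_i)>D_i(\hat\mu_i(s_m),K_{>i})+\rho_m.\tag{4}$$

As soon as (4) holds, *reject* $p_i$ and move to $p_{i+1}$. If it fails at every reading, *accept* $p_i$ and begin tracking. If $p_k$ is reached, accept it and keep it until $T$.

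**Tracking.** Keep the accepted price $p_i$ and its clock. For $m=0,1,\dots$, let $t_m$ be the calendar time of reading $s_m$. At time $t_m$, choose $\hat\theta_m\in K_i$ attaining $D_i(\hat\mu_i(s_m),K_i)$, breaking ties lexicographically. If $t_{m+1}\le S_i^*(\hat\theta_m)$, continue to the next reading. Otherwise, commit to the switching times

$$\sigma_j=\max\{t_m,S_j^*(\hat\theta_m)\},\qquad j\ge i.\tag{5}$$

If $\mathcal B=\emptyset$, our policy $\Pi^*$ runs these two stages with $K=\Theta$, $i_1=1$ and $\tau=0$. Otherwise, it first runs a short pilot stage that tries to rule out $\mathcal B$, as specified in Appendix A. The policy is deterministic and never raises the price.

## 6 Regret Analysis

### 6.1 Identification and estimation

**Proposition 2 (Moment estimation).**

*(i) Let $p_i$ be informative throughout a compact set $J\subset\Theta$. There is a constant $C_J$ such that*

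$$\|\theta-\vartheta\|\le C_J|\mu_i(\theta)-\mu_i(\vartheta)|\qquad\text{for all }\vartheta\in J,\ \theta\in\Theta.$$

*(ii) For every markdown policy, stopping time $\sigma\le T$, $s\in(0,T]$ and $x>0$,*

$$\mathbb P_\theta\bigl(p_i\text{ is held on }(\sigma,\sigma+s]\text{ and }|\hat\mu_i(s)-\mu_i(\theta)|\ge x\bigr)\le4d\,e^{-c_0nsx^2}.$$

Part (i) requires informativeness at only one of the two parameters. This lets the policy reject a price that is uninformative at the truth. The proof is in Appendix C.

### 6.2 Regret against population and hindsight benchmarks

For $A_k(\theta)>0$, define the *opening gap*

$$\delta(\theta)=\min\Bigl\{1,\ \Delta^*_{i^*(\theta)}(\theta),\ \min_{j<i^*(\theta)}\operatorname{dist}(\theta,\Theta_j)\Bigr\}.$$

Since $\Delta^*$ is continuous, every parameter near $\theta$ has opening index at most $i^*(\theta)$. Hence $\delta(\theta)>0$ exactly when $i^*$ is constant near $\theta$. These parameters form an open dense subset of $\{A_k>0\}$, because a minimizer of $i^*$ over any nonempty relatively open set has this property.

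The next assumption is used only when $\mathcal B\ne\emptyset$.

**Assumption 2 (Informative first active price).** *For $i_0=\min\{i:A_i(\theta)>0\}$, the price $p_{i_0}$ is informative at $\theta$, and $A_{i_0}(\theta)\ge a_0$ for a given constant $a_0>0$.*

The hypotheses of [1, Theorem 2] imply this assumption. As in [1], the constant $a_0$ sets the screening length.

**Theorem 1 (Regret bound).** *Under Assumption 1, the following bounds hold for both the population and the hindsight regret of $\Pi^*$.*

*(i) If $\mathcal B=\emptyset$, there is a constant $C$ such that, for all $n$ and all $\theta\in\Theta$,*

$$\mathrm{Regret}_n(\Pi^*,\theta)\le C\min\left\{n^{1/3},\ \frac{\log(e+n\delta(\theta)^3)}{\delta(\theta)}\right\}.$$

*The second term is $+\infty$ if $\delta(\theta)=0$. The logarithm can be replaced by $1$ if $i^*(\theta)=1$.*

*(ii) For arbitrary $\mathcal B$ and each fixed $\theta$ satisfying Assumption 2,*

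$$\mathrm{Regret}_n(\Pi^*,\theta)=\begin{cases}O(\sqrt n)&\text{in all cases},\\ O(n^{1/3})&\text{if }\theta\notin\mathcal B,\\ O(\log n)&\text{if }\theta\notin\mathcal B\text{ and }\delta(\theta)>0,\\ O(1)&\text{if }\theta\notin\mathcal B\text{ and }i^*(\theta)=1.\end{cases}$$

The main obstacle is that the last tests at each price may err with constant probability, and an error cannot be undone. We therefore do not condition on the tests being correct. Instead, we let $\xi$ be the largest amount by which an estimation error exceeds half its threshold. We show that on every sample path, the accepted index $i$ satisfies $\operatorname{dist}(\theta,\Theta_i)\le C\xi$. The loss per customer is then $O(h^2+\xi^2)$, and $\mathbb E\xi^2=O(h^2)$. Appendix D gives the complete argument.

### 6.3 Matching lower bounds

**Theorem 2 (Lower bounds).** *Fix $\theta_0\in\operatorname{int}\Theta$ with $A_k(\theta_0)>0$, a direction $\nu\in\mathbb R^d$ and $b>0$. Put $\theta_z=\theta_0+z\nu$. Each hypothesis involving $z$ is required for all sufficiently small $z>0$.*

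*(i) Suppose $i=i^*(\theta_0)-1\ge1$ and $S_i^*(\theta_z)\ge bz$. There are $c,\eta>0$ such that, for large $n$ and $z=\eta n^{-1/3}$, every policy has regret at least $cn^{1/3}$ at $\theta_0$ or at $\theta_z$. This includes policies that raise prices.*

*(ii) Suppose, in addition to the hypotheses of (i), that $g>0$ and that $\gamma_j(\theta_{-z})\ge bz$ for all $j\le i$. For every $C_1$ there are $c,C_2>0$ with the following property. If $z$ is small and $nz^3\ge C_2$, then every markdown policy with regret at most $C_1n^{1/3}$ at $\theta_z$ has regret at least $c\log(nz^3)/z$ at $\theta_{-z}$.*

*(iii) Suppose instead that $g\in C^3$ and that, with $i=i^*(\theta_0)$,*

$$\gamma_j(\theta_0)>0\ \text{ for all }j<i,\qquad M_i(\theta_0)\nu=0,\qquad |S_i^*(\theta_z)-S_i^*(\theta_0)|\ge bz.$$

*There are $c,\eta>0$ such that, for large $n$ and $z=\eta n^{-1/4}$, every markdown policy has regret at least $c\sqrt n$ at $\theta_0$ or at $\theta_z$.*

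The proof is in Appendix E. In part (ii), the gap $\delta(\theta_{-z})$ is of order $z$, by (3) and Proposition 1(ii). So the second term in Theorem 1(i) is tight among markdown policies that attain the minimax rate.

**Corollary 1 (Both exponents occur).**

*(a) For every ladder, $T$ and $\lambda$, there is a market with Gaussian shocks whose minimax regret is of exact order $n^{1/3}$.*

*(b) There is a three-price market satisfying all the hypotheses of [1, Theorem 2] in which every markdown policy has worst-case regret $\Omega(\sqrt n)$. Moreover, for $a<1/2$, no sequence of markdown policies has regret $O(n^a)$ at every fixed parameter of this market.*

## 7 Conclusion

The cost of learning in a pool market depends on whether the opening price is informative. If it is, the seller pays only to locate that price. The cost is of order $n^{1/3}$ in the worst case and at most logarithmic at typical parameters. If it is not, the seller may have to buy information at a suboptimal price, at a cost of order $\sqrt n$.

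Three limitations remain. We have not optimized the dependence on $k$ and $d$. The tests minimize over sets that need not be convex, and we make no claim about computational efficiency. Finally, Theorem 2(iii) does not cover every blind parameter, and some of the others may admit faster rates.

## Bibliography

[1] Anonymous: Learning to price in feature-based pool markets under censored feedback. Manuscript

[2] Audibert, J.Y., Bubeck, S.: Minimax policies for adversarial and stochastic bandits. In: Conference on Learning Theory (2009)

[3] Broder, J., Rusmevichientong, P.: Dynamic pricing under a general parametric choice model. *Operations Research* **60**(4), 965–980 (2012)

[4] Chai, J., Duan, Y., Fan, J., Wang, K.: Optimal semiparametric dynamic pricing with feature diversity (2026), arXiv:2605.04207

[5] Cui, T., Jia, S., Lavastida, T.: From stream to pool: Pricing under the law of diminishing marginal utility (2023), arXiv:2310.19220

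[6] Filippi, S., Cappé, O., Garivier, A., Szepesvári, C.: Parametric bandits: The generalized linear case. In: Advances in Neural Information Processing Systems, vol. 23 (2010)

[7] van de Geer, S.: Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics* **23**(5), 1779–1801 (1995)

[8] Glaeser, G.: Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* **13**(2), 203–210 (1963)

[9] Javanmard, A., Nazerzadeh, H.: Dynamic pricing in high-dimensions. *Journal of Machine Learning Research* **20**(9), 1–49 (2019)

[10] Jia, S., Li, A., Ravi, R.: Markdown pricing under an unknown parametric demand model, arXiv:2312.15286

[11] Lai, T.L.: Nearly optimal sequential tests of composite hypotheses. *Annals of Statistics* **16**(2), 856–886 (1988)

[12] Lai, T.L., Robbins, H.: Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* **6**(1), 4–22 (1985)

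## A Complete Learning Policy

If $\mathcal B\ne\emptyset$, the policy begins with the following pilot stage. Its first step is the screening procedure of [1]. Put $\omega(s)=\sqrt{2\log n/(c_0ns)}$.

1. Post $p_1,p_2,\dots$ in turn, each for time $4\log n/(\lambda a_0n)$. Stop after the first price that produces a sale, or after $p_k$. Call its index $i_1$.
2. Keep $p_{i_1}$ and start a new clock. At the readings $s=2^{-\ell}n^{-1/2}$, for $\ell=\lceil\frac12\log_2n\rceil,\dots,0$, check whether $D_{i_1}(\hat\mu_{i_1}(s),\mathcal B)\ge5\omega(s)$.
3. At the first reading at which this holds, let $\tau$ be the current time and set
$$K=\{\vartheta\in\Theta:|\mu_{i_1}(\vartheta)-\hat\mu_{i_1}(s)|\le\omega(s)\}.$$
Run testing and tracking with input $(K,i_1,\tau)$. If $K_{\ge i_1}$ is empty, post $p_k$ until $T$ instead.
4. If the check never succeeds, choose $\hat\theta$ attaining $D_{i_1}(\hat\mu_{i_1}(n^{-1/2}),\Theta)$. At the current time $t$, commit to $\sigma_j=\max\{t,S_j^*(\hat\theta)\}$ for $j\ge i_1$.

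Where $A_k=0$, we take $\Delta^*=(0,\dots,0,T)$. For the finitely many $n$ for which the pilot and testing stages might not fit in $[0,T]$, the policy posts $p_k$ throughout. Regret is at most $np_1$, so we may assume in the proofs that $n$ is large.

## B Benchmark Details

*Proof of Proposition 1.* (i) Differentiating (1) gives $v_\ell=\lambda\sum_{i\le\ell\le j}\pi_iw_je^{-\lambda\Delta_{i:j}}$. Hence

$$\lambda e^{-\lambda T}A_\ell p_\ell\le v_\ell\le\lambda A_\ell p_\ell.\tag{6}$$

Take any maximizer $\Delta^*$ and put $u=\Delta-\Delta^*$. Since $\sum_\ell u_\ell=0$ and $\gamma_\ell\Delta_\ell^*=0$, we have $-\sum_\ell v_\ell(\Delta^*,\pi)u_\ell=\sum_\ell\gamma_\ell\Delta_\ell$. Taylor's theorem therefore yields

$$L(\Delta,\pi)=\sum_\ell\gamma_\ell\Delta_\ell+\frac{\lambda^2}2\sum_{i\le j}\pi_iw_j\kappa_{ij}u_{i:j}^2,\qquad \kappa_{ij}\in[e^{-\lambda T},1].\tag{7}$$

This proves all of (2) except the quadratic lower bound.

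For that bound, let $\epsilon=e^{-\lambda T}p_k/(2p_1)$, and let $a$ be the first index with $\pi_a\ge\epsilon A_k/k$. For $\ell<a$ we have $A_\ell\le\epsilon A_k$, so (6) gives $v_\ell\le v_k/2$ and $\gamma_\ell\ge cA_k$. Thus $\Delta^*_\ell=0$ and $\gamma_\ell\Delta_\ell\ge cA_ku_\ell^2/T$. Keeping in (7) only these terms and those with $i=a$, we obtain

$$L(\Delta,\pi)\ge cA_k\Bigl(\sum_{\ell<a}u_\ell^2+\sum_{j\ge a}u_{a:j}^2\Bigr)\ge c'A_k\|u\|^2.$$

The last step holds because the $k$ linear forms in parentheses are linearly independent. Uniqueness follows.

(ii) The function $r$ is linear in $\pi$, and $\Delta'$ is optimal for $\pi'$. Hence

$$L(\Delta',\pi)\le r(\Delta^*,\pi-\pi')-r(\Delta',\pi-\pi')\le C\|\pi-\pi'\|\,\|\Delta'-\Delta^*\|.$$

Combining this with (2) gives both displayed bounds. Moreover,

$$\|v(\Delta^*,\pi)-v(\Delta',\pi')\|\le CA_k\|\Delta^*-\Delta'\|+C\|\pi-\pi'\|\le C'\|\pi-\pi'\|,$$

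which gives the bound on $\gamma$.

(iii) If $A_k=0$, both benchmarks vanish. Otherwise, let $\hat\Delta$ be optimal for $\hat\pi$. Since $\mathbb E\hat\pi=\pi$, the difference of the benchmarks equals $n\mathbb E[r(\hat\Delta,\hat\pi)-r(\Delta^*,\hat\pi)]\ge0$. By the optimality of $\Delta^*$ for $\pi$ and by part (ii), it is at most

$$n\,\mathbb E[r(\hat\Delta,\hat\pi-\pi)-r(\Delta^*,\hat\pi-\pi)]\le\frac{Cn}{A_k}\,\mathbb E\|\hat\pi-\pi\|^2\le C.$$

Here we used $\mathbb E\|\hat\pi-\pi\|^2=\sum_i\pi_i(1-\pi_i)/n\le A_k/n$. ∎

## C Statistical Learning Guarantees

We use Bernstein's inequality for martingales [7, Lemma 2.1]. Let $N$ be a locally square-integrable martingale with $N(0)=0$ and jumps of absolute size at most $B$. If its predictable variation satisfies $\langle N\rangle_s\le v$, then

$$\mathbb P(N(s)\ge y)\le\exp\{-y^2/(2v+2By)\}\qquad\text{for all }y>0.$$

*Proof of Proposition 2.* (i) The matrix $M_i$ is continuous and positive semidefinite on all of $\mathbb R^d$. By compactness, there are $\kappa,R>0$ such that $M_i\succeq\kappa I$ within distance $R$ of $J$. For $u=\theta-\vartheta\ne0$,

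$$u^\top(\mu_i(\theta)-\mu_i(\vartheta))=\int_0^1u^\top M_i(\vartheta+tu)u\,dt\ge\kappa\min\{1,R/\operatorname{diam}\Theta\}\|u\|^2.$$

The Cauchy–Schwarz inequality gives the claim.

(ii) Work in the filtration that reveals all features and valuations at time zero and reveals checks as they occur. Let $W_i=\sum_{j<n}X_j\mathbf 1\{V_j\ge p_i\}$, and let $i(t)$ be the index of the price posted at time $t$.

Every past buyer accepts the current price. The features of the remaining customers who accept it therefore sum to $W_{i(t)}-Y(t-)$. Each of these customers buys at rate $\lambda$. It follows that

$$N(t)=Z(t)-\lambda\int_0^tW_{i(u)}\,du$$

is a martingale. Each coordinate has jumps of size at most $B$, and its predictable variation grows at rate at most $\lambda nB^2$.

If $p_i$ is held on $(\sigma,\sigma+s]$, the error before clipping is

$$\frac{N(\sigma+s)-N(\sigma)}{n\lambda s}+\Bigl(\frac{W_i}n-\mu_i(\theta)\Bigr).$$

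Clipping does not increase the error and makes it at most $2B$. We may therefore assume $x\le2B$.

Fix a coordinate. Bernstein's inequality, applied to the increments after $\sigma$, shows that the first term has absolute value at least $x/2$ with probability at most $2e^{-n\lambda sx^2/(16B^2)}$.

The mean of the second term has absolute value at most $B/n$. If $x\ge4B/n$, Hoeffding's inequality bounds the corresponding probability by $2e^{-nx^2/(32B^2)}$. If $x<4B/n$, this bound exceeds one and holds trivially. Summing over coordinates and using $s\le T$ completes the proof. ∎

## D Full Regret Proof

### D.1 Testing and tracking

**Proposition 3.** *Let $K^*\subset\Theta\setminus\mathcal B$ be compact, let $\theta\in K^*$, and let $0\le\bar\tau\le h^2$. Let $\mathcal E$ be an event on which testing starts with*

$$\theta\in K\subset K^*,\qquad i_1\le i^*(\theta),\qquad\tau\le\bar\tau.$$

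*Then $n\mathbb E[L(\Delta,\theta)\mathbf 1_{\mathcal E}]\le Cn^{1/3}$. If $\delta=\delta(\theta)>0$, then also*

$$n\mathbb E[L(\Delta,\theta)\mathbf 1_{\mathcal E}]\le\frac C\delta+C\,\mathbf 1\{i^*(\theta)>1\}\Bigl(n\bar\tau+\frac{\log(e+n\delta^3)}\delta\Bigr).\tag{8}$$

*The constant $C$ may depend on $K^*$, but not on $\theta$.*

*Proof.* On $K^*$, the mass $A_k$ is bounded away from zero, so $\Delta^*$ and $\gamma$ are Lipschitz. Each $\mu_i$ is Lipschitz as well. For $i<k$, Proposition 2(i) applies with $J=K^*\cap\Theta_i$. All pathwise statements below are made on $\mathcal E$.

*Step 1: The excess error.* Let $\epsilon_{i,m}=|\hat\mu_i(s_m)-\mu_i(\theta)|$ if this statistic is computed during testing or tracking, and let $\epsilon_{i,m}=0$ otherwise. Define

$$\xi=\max_{i,m}\,(\epsilon_{i,m}-\rho_m/2)_+.$$

Since $ns_m=2^m/h^2$ and $c_0ns_m\rho_m^2/4=2m_-$, Proposition 2(ii) gives

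$$\mathbb P(\epsilon_{i,m}>\rho_m/2+x)\le4d\,e^{-2m_-}\exp(-c_02^mx^2/h^2).$$

Integrate against $3x^2\,dx$ and sum over $i$ and $m$. Because $2^{3/2}<e^2$, we obtain

$$\mathbb E\xi^3\le Ch^3\sum_{m\in\mathbb Z}e^{-2m_-}2^{-3m/2}\le C'h^3.\tag{9}$$

*Step 2: Rejections.* We claim that

$$\operatorname{dist}(\theta,K_{\ge i})\le C\xi\qquad\text{whenever testing reaches }p_i.\tag{10}$$

For $i=i_1$, the distance is zero. Suppose that $\vartheta\in K_{\ge i}$ satisfies $\|\vartheta-\theta\|\le C\xi$ and that $p_i$ is rejected at reading $s_m$. If $\vartheta\in K_{>i}$, the claim holds for $i+1$.

Otherwise $\vartheta\in K_i$. Put $y=\hat\mu_i(s_m)$. By (4), $D_i(y,K_{>i})$ is finite. Let $\vartheta'\in K_{>i}$ attain it. Then

$$|y-\mu_i(\vartheta')|+\rho_m<|y-\mu_i(\vartheta)|\le\rho_m/2+C'\xi.$$

Thus $\rho_m\le2C'\xi$, and both distances in the display are at most $2C'\xi$. Since $p_i$ is informative at $\vartheta$, Proposition 2(i) gives $\|\vartheta'-\vartheta\|\le C''\xi$. This proves the claim for $i+1$ with a larger constant. There are fewer than $k$ induction steps, so (10) follows.

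*Step 3: Non-rejections and estimates.* Put $d_i=\operatorname{dist}(\theta,K_i)$. By (3), $\gamma_i(\theta)\le Cd_i$.

Suppose (4) fails at reading $s_m$, and put $y=\hat\mu_i(s_m)$. Since $D_i(y,K_{\ge i})$ is the minimum of the two distances in (4), it follows from (10) that

$$D_i(y,K_i)\le D_i(y,K_{\ge i})+\rho_m\le C(\xi+\rho_m).$$

We also have $|y-\mu_i(\theta)|\le\xi+\rho_m/2$. Applying Proposition 2(i) at a point attaining $D_i(y,K_i)$ gives

$$d_i\le C(\xi+\rho_m).\tag{11}$$

Since $\rho_0=0$, the accepted index satisfies $d_i\le C\xi$. For $i=k$, this follows directly from (10).

During tracking, $|\mu_i(\hat\theta_m)-\mu_i(\theta)|\le2\epsilon_{i,m}+Cd_i$. As $\epsilon_{i,m}\le\xi$ for $m\ge0$, another application of Proposition 2(i) gives

$$\|\hat\theta_m-\theta\|\le C(\epsilon_{i,m}+d_i)\le C'\xi.\tag{12}$$

*Step 4: The loss of the final schedule.* Let $i$ be the accepted index. For $i_1\le j<i$, let $u_j\le h$ be the time spent testing $p_j$.

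If $i<k$ and the policy commits at reading $s_m$, put $\hat\theta=\hat\theta_m$ and define the overshoot $\zeta=(t_m-S_i^*(\hat\theta))_+$. If $i=k$, let $\hat\theta$ be a point of $K_k$ nearest to $\theta$, and put $\zeta=0$. In both cases, write $\alpha=\|\hat\theta-\theta\|$.

We have $S^*_{i-1}(\hat\theta)=0$ by (3). So (5) gives

$$\|\Delta-\Delta^*(\theta)\|\le C(\sigma_{i-1}+\zeta+\alpha).$$

If $j\ge i$ and $\Delta_j>0$, then $\gamma_j(\hat\theta)=0$. For $j=i$, this is (3). For $j>i$, it holds because (5) gives $\Delta_j\le\Delta_j^*(\hat\theta)$. Hence $\gamma_j(\theta)\le C\alpha$ for these $j$, and

$$\gamma_j(\theta)\Delta_j=\gamma_j(\theta)\bigl(\Delta_j-\Delta_j^*(\theta)\bigr)\le C\alpha\|\Delta-\Delta^*(\theta)\|.$$

The prices above $p_i$ are posted only before time $\tau$ and during their own tests. The upper bound in (2) now yields

$$L(\Delta,\theta)\le C\Bigl(\tau\mathbf 1\{i>1\}+\sum_{i_1\le j<i}\bigl(\gamma_j(\theta)u_j+u_j^2\bigr)+\alpha^2+\zeta^2\Bigr).\tag{13}$$

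If the policy commits at $m=0$, then $\zeta\le\tau+kh$. If it commits at $m\ge1$, its previous decision to continue gives $t_m\le S_i^*(\hat\theta_{m-1})$. In that case,

$$\zeta\le C\bigl(\|\hat\theta_{m-1}-\theta\|+\|\hat\theta_m-\theta\|\bigr).\tag{14}$$

*Step 5: The worst-case bound.* For each rejected price $p_j$, either $u_j\le1/n\le h^2$, or $u_j=2s_m$ for some $m\le-1$ at which (4) failed. In the second case, (11) gives

$$\gamma_j(\theta)u_j\le C(\xi h+\rho_ms_m)\le C'(\xi h+h^2),$$

because $\rho_ms_m=h^2\sqrt{8m_-2^m/c_0}$.

Steps 3 and 4 also give $\alpha\le C\xi$ and $\zeta\le C(h+\xi)$. Substituting in (13), we obtain

$$L(\Delta,\theta)\le C(h^2+\xi^2).\tag{15}$$

By (9), $n\mathbb E[L\mathbf 1_{\mathcal E}]\le Cnh^2=Cn^{1/3}$.

*Step 6: The gap-dependent bound.* Fix a sufficiently small $\eta>0$, depending only on the constants above. If $h>\eta\delta$, then $n^{1/3}<1/(\eta\delta)$, and (8) follows from Step 5. So assume $h\le\eta\delta$.

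By (15) and (9), the event $\{\xi>\eta\delta\}$ contributes at most

$$\frac{Cn}{\eta\delta}\,\mathbb E[(h^2+\xi^2)\xi]\le\frac{C'nh^3}{\delta}=\frac{C'}\delta.$$

It remains to consider $\{\xi\le\eta\delta\}$. Write $i^*=i^*(\theta)$. We first show that $p_{i^*}$ is accepted. We have $S^*_{i^*}=0$ on $K_{>i^*}$, whereas $S^*_{i^*}(\theta)\ge\delta$. Hence $\operatorname{dist}(\theta,K_{>i^*})\ge c\delta$, and by (10) testing never passes $p_{i^*}$. For $j<i^*$ we have $d_j\ge\delta>C\xi$, so $p_j$ is not accepted. Thus $i=i^*$ and $d_i=0$.

Next consider the testing terms in (13). A price with $u_j\le1/n$ contributes $O(1)$ to $nL$. Otherwise $u_j=2s_m$ as in Step 5. Since $\xi\le\eta d_j$, inequality (11) gives $d_j\le C\rho_m$. With $y=d_j/h\ge1/\eta\ge e$, this reads

$$y^2\le Cm_-2^{m_-}.$$

Either $2^{m_-}\ge y^2$, or $m_-\le2\log_2y$. In both cases, $2^m\le Cy^{-2}\log y$. Using $u_j\le h\le d_j$ and $nh^2=1/h$, we find

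$$n\bigl(\gamma_j(\theta)u_j+u_j^2\bigr)\le Cnd_ju_j\le\frac{C'}h\cdot\frac{\log y}y\le\frac{C'\log(\delta/h)}\delta.$$

The last step uses $y\ge\delta/h\ge e$ and the fact that $(\log y)/y$ decreases on $[e,\infty)$. Note that $\delta/h=(n\delta^3)^{1/3}$.

Finally, consider $\alpha$ and $\zeta$. If $i^*=k$, both vanish. Otherwise, (12) gives $S_i^*(\hat\theta_m)\ge\delta/2$ at every tracking reading. Commitment at reading $s_m$ therefore requires

$$\delta/2<t_{m+1}\le(k+1)h+2s_m.$$

For small $\eta$, this forces $s_m>\delta/8>h$. Hence $m\ge1$ and $s_{m-1}>\delta/16$. By (12) with $d_i=0$ and by (14),

$$\alpha^2+\zeta^2\le C\sum_{m':\,s_{m'}>\delta/16}\epsilon_{i^*,m'}^2.$$

Proposition 2(ii) gives $\mathbb E\epsilon_{i^*,m'}^2\le C/(ns_{m'})$, so the right side has expectation at most $C/(n\delta)$. Substituting these estimates in (13) proves (8). ∎

### D.2 Proof of Theorem 1

By Lemma 1 and Proposition 1(iii), it suffices to bound $n\mathbb EL(\Delta,\theta)$. Part (i) is Proposition 3 with $K^*=\Theta$ and $\bar\tau=0$. It also implies part (ii) when $\mathcal B=\emptyset$.

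Now let $\mathcal B\ne\emptyset$, and fix $\theta$ satisfying Assumption 2. Constants may now depend on $\theta$. Prices above $p_{i_0}$ have positive reduced costs by (6), so $i_0\le i^*(\theta)$.

These prices also produce no sales. With $u=4\log n/(\lambda a_0n)$ and $n$ large, screening fails to stop at $p_{i_0}$ with probability at most

$$\bigl(1-a_0(1-e^{-\lambda u})\bigr)^{n-1}\le e^{-(n-1)a_0\lambda u/2}\le1/n.$$

Let $\mathcal E$ be the event that $i_1=i_0$ and that every pilot statistic has error at most $\omega(s)$. By Proposition 2(ii), each of the $O(\log n)$ pilot readings fails with probability $O(n^{-2})$. Hence $\mathbb P(\mathcal E^c)=O(1/n)$, and $\mathcal E^c$ contributes $O(1)$ to the regret.

Put $\beta=D_{i_0}(\mu_{i_0}(\theta),\mathcal B)$. By Proposition 2(i) with $J=\{\theta\}$ and the compactness of $\mathcal B$, we have $\beta>0$ exactly when $\theta\notin\mathcal B$. On $\mathcal E$, the pilot check can succeed only if $\beta\ge4\omega(s)$, and it must succeed if $\beta\ge6\omega(s)$.

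*Case $\theta\notin\mathcal B$.* On $\mathcal E$, the pilot ends by a deterministic time $\bar\tau=O(\log n/n)$, which is at most $h^2$ for large $n$. Moreover,

$$\theta\in K\subset K^*:=\{\vartheta\in\Theta:|\mu_{i_0}(\vartheta)-\mu_{i_0}(\theta)|\le\beta/2\}.$$

The set $K^*$ is compact, does not depend on $n$, and is disjoint from $\mathcal B$. Proposition 3 gives the last three rates in part (ii).

*Case $\theta\in\mathcal B$.* On $\mathcal E$, the policy commits in the last step of the pilot, at a time $t=O(n^{-1/2})$. Every switching time is within $t$ of the corresponding $S_j^*(\hat\theta)$, except possibly those with $j<i_0$. For these, $\sigma_j\le t$ and $S_j^*(\theta)=0$, and we distinguish two possibilities.

If $\|\hat\theta-\theta\|$ is below a suitable constant, the prices above $p_{i_0}$ have positive reduced costs at $\hat\theta$ too. Then $S_j^*(\hat\theta)=0$ for $j<i_0$, so $\|\Delta-\Delta^*(\hat\theta)\|\le Ct$. Proposition 1(ii) gives

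$$L(\Delta,\theta)\le C\bigl(t+\|\hat\theta-\theta\|^2\bigr).$$

If $\|\hat\theta-\theta\|$ is above that constant, the same inequality holds because $L\le p_1$.

By the definition of $\hat\theta$ and Proposition 2(i), $\|\hat\theta-\theta\|\le C|\hat\mu_{i_0}(n^{-1/2})-\mu_{i_0}(\theta)|$. Proposition 2(ii) then gives $\mathbb E[\|\hat\theta-\theta\|^2\mathbf 1_{\mathcal E}]=O(n^{-1/2})$. The regret is $O(\sqrt n)$. ∎

## E Lower Bounds

### E.1 Information available by a given time

Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and total variation distance is at most $\mathsf H$. In particular,

$$\mathsf H^2(P,Q)\le1/4\quad\Longrightarrow\quad P(E^c)+Q(E)\ge1/2\ \text{ for every event }E.\tag{16}$$

A customer's *type* consists of her feature vector and her segment, where valuations below $p_k$ count as one more segment. We claim that the type laws $P_\theta$ satisfy

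$$\mathsf H^2(P_\theta,P_{\theta'})\le C\|\theta-\theta'\|^2.\tag{17}$$

The conditional probability of each segment is $f(x^\top\theta)$ for a nonnegative $C^2$ function $f$. We use Glaeser's argument [8]. Let $I$ be a compact interval containing every value of $x^\top\theta$, and let $R$ bound $|f'|$ and $|f''|$ within distance one of $I$. For $y\in I$,

$$0\le f\bigl(y-f'(y)/R\bigr)\le f(y)-f'(y)^2/(2R).$$

So $\sqrt f$ is Lipschitz on $I$, which proves (17).

Let $\mathcal F_t$ be generated by the policy's seed, all checking times, and the types of the customers who check by time $t$. These data determine the price path on $[0,t]$. A type is revealed with probability at most $\lambda t$, independently of its value. Hence

$$\mathsf H^2\bigl(\mathbb P_\theta|_{\mathcal F_t},\mathbb P_{\theta'}|_{\mathcal F_t}\bigr)\le Cnt\|\theta-\theta'\|^2.\tag{18}$$

### E.2 Proof of Theorem 2

We bound population regret from below. Hindsight regret is at least as large.

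**Part (i).** Let $z=\eta n^{-1/3}$ and $t=bz/(4k)$. Choose $j\le i$ with $\Delta_j^*(\theta_z)\ge4t$. Let $E\in\mathcal F_t$ be the event that the prices $p_1,\dots,p_j$ together occupy at most half of $[0,t]$. The bound (18) for $\theta_0$ and $\theta_z$ is $C\eta^3$, which is at most $1/4$ for small $\eta$.

On $E^c$, we have $\Delta_{1:j}>t/2$, while $S_j^*(\theta_0)=0$. So (2) gives $\Lambda(p,\theta_0)\ge ct^2$.

On $E$, we claim that $\Lambda(p,\theta_z)\ge ct^2$. If $\Delta_j\le2t$, this follows from (2). Otherwise, prices below $p_j$ occupy time at least $t/2$ before $t$, and $p_j$ occupies time at least $t$ after $t$. Since $\gamma_j(\theta_z)=0$, (6) gives $A_j(\theta_z)\ge c$. Consider the event that a customer accepts $p_j$ and checks exactly twice, once in each of these two time sets. Its probability is at least

$$A_j(\theta_z)\,e^{-\lambda T}\lambda^2t^2/2.$$

On this event, she pays at least $w_j$ less than the highest acceptable price that she sees. Her expected payment is thus at most $r(\Delta,\theta_z)-ct^2$, which proves the claim.

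By Lemma 1 and (16), the two regrets sum to at least $cnt^2/2=c'n^{1/3}$.

**Part (ii).** Put $y=nz^3$ and $t=\eta\log y/(nz^2)$, with $\eta>0$ chosen below. Since $t=\eta z(\log y)/y$, we have $t\le bz/2$ once $y$ is large. Let $E=\{\sigma_i<t\}$, which belongs to $\mathcal F_t$.

On $E$, (2) gives $L(\Delta,\theta_z)\ge cz^2$. The assumed regret bound therefore implies $\mathbb P_{\theta_z}(E)\le Cy^{-2/3}$.

Because $g>0$, all conditional segment probabilities are bounded away from zero. The $\chi^2$-divergence between the type laws at $\theta_{-z}$ and $\theta_z$ is thus at most $Cz^2$. Consequently, the likelihood ratio on $\mathcal F_t$ has second moment at most

$$(1+C\lambda tz^2)^{n-1}\le y^{C\lambda\eta}$$

under $\theta_z$. Choose $\eta$ so that $C\lambda\eta\le1/3$. The Cauchy–Schwarz inequality gives $\mathbb P_{\theta_{-z}}(E)^2\le C'y^{-1/3}$, which is at most $1/4$ for $y\ge C_2$.

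On $E^c$, (2) gives $L(\Delta,\theta_{-z})\ge bzt$. The regret at $\theta_{-z}$ is therefore at least

$$nbzt/2=\frac{b\eta\log y}{2z}.$$

**Part (iii).** We first show that the laws of $(X,\mathbf 1\{V\ge p_i\})$ under $\theta_0$ and $\theta_z$ have squared Hellinger distance $O(z^4)$.

Since $\nu^\top M_i(\theta_0)\nu=0$, almost every $x$ satisfies $x^\top\nu=0$ or $g(p_i-x^\top\theta_0)=0$. Points of the first kind contribute nothing. At points of the second kind, $g'$ vanishes too, because $g\ge0$. Let $f(u)$ be either $G(p_i-x^\top\theta_0-u)$ or one minus this quantity. Then

$$|f(u)-f(0)-au^3|\le Ru^4\qquad\text{for }|u|\le1,$$

where $|a|\le R$ and $R$ does not depend on $x$. Taking $u=-a/(2R)$ and using $f\ge0$ gives $f(0)\ge a^4/(16R^3)$.

If $|a|\le|u|$, then $(\sqrt{f(u)}-\sqrt{f(0)})^2\le|f(u)-f(0)|\le Cu^4$. If $|a|>|u|$, then

$$\bigl(\sqrt{f(u)}-\sqrt{f(0)}\bigr)^2\le\frac{(f(u)-f(0))^2}{f(0)}\le\frac{Cu^6}{a^2}\le Cu^4.$$

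Setting $u=zx^\top\nu$ and integrating over $x$ gives the bound $O(z^4)$.

Now take $z=\eta n^{-1/4}$ and $t=z^2$. Enlarge $\mathcal F_t$ by revealing $(X_j,\mathbf 1\{V_j\ge p_i\})$ for each customer who has not checked by time $t$. On the enlarged σ-field, the two laws satisfy

$$\mathsf H^2\le Cntz^2+Cnz^4\le2C\eta^4\le1/4$$

for small $\eta$. Consider the event

$$E=\{\sigma_{i-1}<t,\ \ |\sigma_i-S_i^*(\theta_0)|\le bz/2\}.$$

The enlarged data determine $E$. Indeed, they determine the history up to time $t$. If $\sigma_{i-1}<t$, then a markdown policy can post only $p_i$ between $t$ and $\sigma_i$, so they also determine the history up to $\sigma_i$.

On $E^c$, either $\sigma_{i-1}\ge t$ or $|\sigma_i-S_i^*(\theta_0)|>bz/2$. The two lower bounds in (2) give $L(\Delta,\theta_0)\ge cz^2$ in these two cases. On $E$, we have $|\sigma_i-S_i^*(\theta_z)|\ge bz/2$, so $L(\Delta,\theta_z)\ge cz^2$. By Lemma 1 and (16), the two regrets sum to at least $cnz^2/2=c'\sqrt n$. ∎

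### E.3 Proof of Corollary 1

(a) Take $X\equiv1$ and standard Gaussian shocks. At $\Delta^0=(0,\dots,0,T)$,

$$v_j=\lambda A_j(\theta)\bigl(p_j-p_k+p_ke^{-\lambda T}\bigr).$$

For $j<k$, the ratio $A_j/A_k$ has a positive derivative in $\theta$, because the Gaussian hazard rate is strictly increasing. Its limits at $-\infty$ and $+\infty$ are $0$ and $1$. There is therefore a unique $\theta_0$ at which $\max_{j<k}v_j/v_k=1$.

At $\theta_0$ and below, $\Delta^0$ is optimal. For small $z>0$, we have $\gamma_j(\theta_0-z)\ge cz$ for all $j<k$. At $\theta_0+z$, some $j<k$ has $v_j-v_k\ge cz$ at $\Delta^0$. At the optimum, $\Delta_k^*>0$ by continuity, so $v_j\le v_k$ there. Since $v$ is Lipschitz in $\Delta$, this forces $S^*_{k-1}(\theta_0+z)\ge c'z$.

Let $\Theta$ be a compact interval with $\theta_0$ in its interior. Then $\mathcal B=\emptyset$, so Theorem 1(i) and parts (i) and (ii) of Theorem 2 all apply.

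(b) Take $X\equiv1$, $\lambda=T=1$ and prices $(3,2,1)$. Choose a smooth $G$ with

$$G(1)=\tfrac14,\qquad G(2)=\tfrac12,\qquad G(3)=\tfrac9{10},$$

whose density is positive at $1$ and $3$ and vanishes near $2$. Let $\Theta$ be a sufficiently small closed interval around $0$. On $\Theta$, both $A_1$ and $g(3-\theta)$ are bounded away from zero. So the regularity, feature-variation, overlap and active-mass hypotheses of [1] hold at every interior parameter.

For any schedule, (6) gives $v_1\le3A_1<e^{-1}\le v_2$, since $A_1$ is close to $1/10$ and $A_2=1/2$. Hence $\gamma_1>0$ and $\Delta_1^*=0$. When $\Delta_1=0$, we have $v_2-v_3=A_2e^{-\Delta_2}-\pi_3e^{-\Delta_3}$. Therefore

$$S_2^*(\theta)=\frac12+\frac12\log\frac{1}{2\pi_3(\theta)},\qquad \pi_3(\theta)=\frac12-G(1-\theta).$$

This value is close to $(1+\log2)/2\in(0,1)$ and has a nonzero derivative in $\theta$. Meanwhile $M_2(\theta)=g(2-\theta)=0$. So Theorem 2(iii) applies at every interior parameter, which proves the first assertion.

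For the second assertion, note that by (17) the population regret of any policy is continuous in $\theta$ for fixed $n$. Suppose the regret were $O(n^a)$ at every $\theta$, for some $a<1/2$. Then the closed sets

$$\{\theta\in\Theta:\mathrm{Regret}^{\rm pop}_n\le Nn^a\text{ for all }n\},\qquad N=1,2,\dots,$$

would cover $\Theta$. By the Baire category theorem, one of them would contain an interval. This contradicts Theorem 2(iii) at the midpoint of that interval. ∎
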